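# On the Approximability of Smallest Maximum Eigenvalue Averaging: The Threshold Is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Smallest Maximum Eigenvalue Averaging (SMEA) protects distributed learning against $f$ adversarial workers out of $n$. It averages the $n-f$ inputs whose covariance has the smallest top eigenvalue, and finds them by exhaustive search. We ask how well this selection can be made in polynomial time, and show that the approximation threshold is exactly $4$. A deterministic algorithm achieves the ratio $4+\epsilon$ for all $f<n/2$. The ratio $4-\epsilon$ is NP-hard, however small the fixed fraction $f/n$. Our lower bound hides an orthonormal basis among vectors that otherwise behave like random ones, so the constant is the edge of the Marchenko–Pastur law. Our upper bound is a local search on a determinant. The same arguments settle the approximability of choosing $k$ columns of a matrix with the smallest top singular value, where the threshold is $2$.

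## 1. Introduction

In server-based distributed learning, a server repeatedly combines vectors sent by $n$ workers. If up to $f$ of them may be adversarial, the average has to be replaced by a robust aggregation rule. A classical way to build such a rule is to select the $n-f$ inputs that agree best and average them.

**Spectral selection.** Allouah et al. (2023) measure agreement by the top eigenvalue of the covariance, and call the resulting rule SMEA. This choice matters under differential privacy. Gaussian privacy noise adds much more to the trace of the covariance than to its top eigenvalue, so SMEA avoids a dimension factor that appears in the analysis of classical rules.

**Computation.** As defined, SMEA examines $\binom nf$ subsets, and its authors ask for cheaper variants. The filter CAF (Allouah et al., 2025) is one such variant. It has a comparable robustness guarantee, but it returns a weighted average and does not solve SMEA's selection problem.

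**The selection problem itself.** This leaves open a question about the original rule. Suppose the server must name exactly $n-f$ workers. *How close to SMEA's optimum can it get in polynomial time?*

### 1.1 Contributions

**Main results.** We determine the best achievable ratio.

- For every fixed fraction $f/n\in(0,1/2)$, approximating the smallest maximum eigenvalue within any factor below $4$ is NP-hard (Theorem 3.1).
- For every $\epsilon>0$ and all $f<n/2$, a deterministic polynomial-time algorithm finds a subset within a factor $4+\epsilon$ (Theorem 5.1).

We also show that SMEA's output vector is hard to approximate (Theorem 3.2). When $f/n$ is bounded away from $1/2$, no efficient algorithm follows it more closely than CAF already does, up to a constant factor, unless P = NP.

**Independent contributions.** Without centering, the problem is to choose $k$ columns of a matrix with the smallest top singular value. We obtain its full bicriteria curve (Corollary 4.1). If $\gamma k$ columns may be returned in place of $k$, the threshold for the singular value is $1+\sqrt\gamma$.

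### 1.2 Overview of Proof Techniques

**Lower bound.** We start from a set system in which it is hard to decide whether some sets partition the ground set. Each set becomes a coordinate subspace, equipped with a generic orthonormal basis. A partition then gives an orthonormal basis of the whole space.

In a negative instance, a selection has two options. If it draws heavily on individual bases, many of their subspaces overlap, which creates a large eigenvalue. If it draws lightly on each basis, its spectral moments are essentially at least those of the Marchenko–Pastur law.

**Upper bound.** Let $A_S$ be the second-moment matrix of a subset $S$ around the correct center, and let $\lambda$ be the optimal value. We add and remove single vectors so as to increase
$$2^{|S|}\det(4\lambda I-A_S),$$
while keeping $A_S\prec4\lambda I$. A trace computation shows that every local optimum has at least $n-f$ elements. If the center is wrong and the search stops early, the same computation gives a short list of moves, one of which improves the center.

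### 1.3 Prior Work

The closest result is due to Çivril and Magdon-Ismail (2009). They reduce from exact cover to show that the uncentered problem is NP-hard to approximate within any factor below $2/\sqrt3$ for the singular value, that is, $4/3$ for the eigenvalue. Bernholt and Fischer (2004) prove hardness of the related minimum covariance determinant estimator. Spielman and Zhang (2022) prove hardness, up to constant factors, of Weaver's discrepancy problem. We know of no earlier approximability result for SMEA.

Robust statistics usually replaces subsets by fractional weights. Zhu et al. (2022) analyze the fractional version of SMEA's objective, and Chen et al. (2025) obtain the optimal order of error near the breakdown point by sum-of-squares methods. Recent work on aggregation also sharpens the robustness coefficients of particular rules (Bareilles et al., 2026). These results concern the estimate rather than the selected subset.

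Several of our ingredients are known. Constants of the form $(1+\sqrt\gamma)^2$ appear in the barrier and interlacing methods (Batson et al., 2012; Marcus et al., 2015), and barriers have been used for column selection (Youssef, 2014). Determinantal local search is standard in experimental design (Madan et al., 2019). The idea that a failed selection reveals a better center is from Cheng et al. (2019). Our set system is a version of the partition system of Feige (1998).

### 1.4 Paper Outline

Section 2 fixes notation. Section 3 states the hardness results. Section 4 presents the local search, and Section 5 turns it into a matching upper bound. Section 6 lists open problems. Complete proofs are in Appendices A–C.

## 2. Problem Statement

The input consists of $x_1,\dots,x_n\in\mathbb Q^d$ and an integer $f<n/2$. We write $k=n-f$. For a matrix, $\|\cdot\|$ is the spectral norm and $\lambda_2$ is the second largest eigenvalue. For $S\subseteq[n]$ with mean $\bar x_S$, and for a center $c$, let
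$$\Sigma_S=\sum_{i\in S}(x_i-\bar x_S)(x_i-\bar x_S)^\top,\qquad A_S(c)=\sum_{i\in S}(x_i-c)(x_i-c)^\top,$$
and put $A_S=A_S(0)$. Since $A_S(c)=\Sigma_S+|S|(\bar x_S-c)(\bar x_S-c)^\top$, interlacing gives
$$\lambda_2(A_S)\le\|\Sigma_S\|\le\|A_S(c)\|.\tag{1}$$

### 2.1 Selection

Let $\mathrm{OPT}=\min_{|S|=k}\|\Sigma_S\|$. SMEA outputs $\bar x_O$ for an arbitrary minimizer $O$.

**Definition 2.1 ($\rho$-approximation).** A set $S$ is a $\rho$-approximation if $|S|=k$ and $\|\Sigma_S\|\le\rho\cdot\mathrm{OPT}$.

### 2.2 Robustness

**Definition 2.2 (Allouah et al., 2023).** A rule is *$(f,\kappa)$-robust averaging* if, on every input, its output $\hat x$ satisfies $\|\hat x-\bar x_S\|^2\le\kappa\|\Sigma_S\|/k$ for all $S$ of size $k$.

We will use the following standard bound. For $\emptyset\ne T\subseteq S$,
$$\|\bar x_T-\bar x_S\|^2\le\Big(\frac1{|T|}-\frac1{|S|}\Big)\|\Sigma_S\|.\tag{2}$$
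Indeed, $\bar x_T-\bar x_S=\sum_{i\in S}\theta_i(x_i-\bar x_S)$ for $\theta=\mathbf 1_T/|T|-\mathbf 1_S/|S|$, and $\|\theta\|^2=1/|T|-1/|S|$.

## 3. Lower Bound

**Theorem 3.1.** *Fix a rational $\alpha\in(0,1/2)$ and $1\le\rho<4$. Finding a $\rho$-approximation is NP-hard on instances with $f=\lfloor\alpha n\rfloor$.*

One might hope to compute SMEA's output without finding its subset. The next result rules this out.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. For every rational $\alpha\in(0,1/2)$, it is NP-hard, on instances with $f=\lfloor\alpha n\rfloor$, to find $\hat x$ such that some minimizer $O$ satisfies*
$$\|\hat x-\bar x_O\|^2\le c_0\cdot\frac fn\cdot\frac{\mathrm{OPT}}k.$$

**Comparison with prior work.** Every $(f,\kappa)$-robust averaging rule satisfies the last inequality with $\kappa$ in place of $c_0f/n$. CAF has $\kappa=6f(n-f)/(n-2f)^2$. Theorem 3.2 is therefore tight up to a constant when $f/n$ is bounded away from $1/2$.

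**Discussion on assumptions.** The reductions are deterministic and use no conjecture beyond P ≠ NP. The dimension is part of the input.

Both theorems follow from one gap problem.

**Proposition 3.1.** *Let $\gamma\in(0,1]$ and $1<\rho<(1+\sqrt\gamma)^2$. There is an integer $C\ge2$ such that, given $Cd$ unit vectors in $\mathbb Q^d$, it is NP-hard to distinguish the following cases.*

- *Yes: some $d$ of the vectors form an orthonormal basis.*
- *No: every set $T$ of at least $\gamma d$ of the vectors has $\lambda_2(A_T)>\rho$.*

*Sketch of proof.* The vectors are grouped into bases of overlapping subspaces. Call a basis heavy if $T$ uses more than a small fraction of it. Either some coordinate lies in many heavy subspaces, which forces $\lambda_2(A_T)\ge4$, or the heavy bases contain few vectors and can be discarded. In the second case we compare $\operatorname{tr}A_T^p$ with the same moment of a Gaussian matrix. The comparison holds for all $T$ at once, because a basis of $\mathbb R^r$ has $2^r$ subsets while the relevant deviations have probability $e^{-\Omega(r^2)}$. The full proof is in Appendix A.

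## 4. Our Algorithm: Admit-Evict

### 4.1 Description of Admit-Evict

The algorithm keeps a set whose second-moment matrix stays below a ceiling $u$. It scores each vector by how much of the remaining room that vector takes.

> **Algorithm 1: Admit-Evict**
>
> **Parameters:** a center $c$, a ceiling $u>0$, and thresholds $a\in(0,1)$ and $b>0$ with $(1-a)(1+b)>1$.
>
> 1. Start with $S=\emptyset$.
> 2. Let $B=uI-A_S(c)$, and let $\ell_i=(x_i-c)^\top B^{-1}(x_i-c)$ for $i\in[n]$.
> 3. If some $i\in S$ has $\ell_i>b$, remove it and go to step 2.
> 4. If some $j\notin S$ has $\ell_j\le a$, add it and go to step 2.
> 5. Return $S$ and $Z=uB^{-1}-I$.

### 4.2 Running Time of Admit-Evict

**Proposition 4.1.** *The matrix $B$ remains positive definite, and the number of moves is at most*
$$n+\frac{2n\log\frac1{1-a}}{\log\big((1-a)(1+b)\big)}.$$
*The output satisfies $Z\succeq0$ and $\operatorname{tr}Z\le bn$.*

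For $a=1/2$ and $b=1+\epsilon$ there are $O(n/\epsilon)$ moves. With rank-one updates, each costs $O(nd+d^2)$ arithmetic operations.

### 4.3 Accuracy of Admit-Evict

The next inequality compares the output with any other set. The vector $w$ will account for an error in the center.

**Proposition 4.2.** *Let $O\subseteq[n]$, $\lambda\in[0,u]$ and $w\in\mathbb R^d$ satisfy $A_O(c)\preceq\lambda I+ww^\top$. Then the output of Algorithm 1 satisfies*
$$(au-\lambda)\,|O\setminus S|\;\le\;b\lambda\,|S\setminus O|+w^\top(I+Z)w.\tag{3}$$

To see the constant $4$, take $w=0$, $u=4\lambda$, $a=1/2$ and $b\downarrow1$. Then (3) becomes $|O\setminus S|\le|S\setminus O|$, which means $|S|\ge|O|$. Other choices of parameters give the whole curve for the uncentered problem.

**Corollary 4.1.** *Fix a rational $\gamma\in(0,1]$ and $\rho>1$. Given $x_1,\dots,x_n$ and any $k\le n$, consider the task of finding $S$ with*
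$$|S|\ge\gamma k\qquad\text{and}\qquad\|A_S\|\le\rho\min_{|O|=k}\|A_O\|.$$
*This task is solvable in polynomial time if $\rho>(1+\sqrt\gamma)^2$, and is NP-hard if $\rho<(1+\sqrt\gamma)^2$.*

## 5. Tight Upper Bound

### 5.1 Searching for the Center

SMEA centers each subset at its own mean, which we do not know in advance. One can center at the output $c$ of an $(f,\kappa)$-robust averaging rule. A minimizer $O$ then has $\|A_O(c)\|\le(1+\kappa)\mathrm{OPT}$, so Corollary 4.1 gives the ratio $(4+\epsilon)(1+\kappa)$. This is close to $4$ only when $f/n$ is small.

To remove the factor $1+\kappa$, we search a tree of centers. Let $\epsilon\in(0,1/2]$, and let $\lambda$ be a guess for OPT.

> **Algorithm 2: Center search**
>
> Nodes are pairs $(c,R)$. The roots are $(x_i,k\lambda)$ for $i\in[n]$. Process each node as follows.
>
> 1. If $R\ge400\lambda$, set $u=R/20$ and $\beta=1/2560$. Otherwise, set $u=(4+8\epsilon)\lambda$ and $\beta=10^{-6}\epsilon^2$.
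> 2. Run Algorithm 1 with $c$, $u$, $a=1/2$ and $b=1+\epsilon$, obtaining $S$ and $Z$.
> 3. If $R<400\lambda$ and $|S|\ge k$, the node *succeeds*. Return any $k$ elements of $S$.
> 4. Otherwise, if $R>\epsilon\lambda$, create the children $(c',(1-\beta)R)$, where $c'$ ranges over
> $$c,\qquad\bar x_S\ \ (\text{if }S\neq\emptyset),\qquad c\pm\sqrt{\beta R/k}\;e_i .$$
> Here the $e_i$ are the top $\min(d,\lceil1/\beta\rceil)$ unit eigenvectors of $Z$.

### 5.2 Upper Bound

**Theorem 5.1.** *For every $\epsilon\in(0,1/2]$ and all $f<n/2$, a $(4+\epsilon)$-approximation can be found deterministically. The running time is $\exp\big(O(\epsilon^{-2}\log^2(1/\epsilon))\big)$ times a polynomial in the input length.*

*Sketch of proof.* Call a node valid if $k\|c-\bar x_O\|^2\le R$. Suppose a valid node fails and its center is not already valid for the next level. If $S$ nearly equals $O$, then $\bar x_S$ is a better center. Otherwise, (3) forces $w^\top Zw$ to be of order $n\|w\|^2$, where $w=\sqrt k(\bar x_O-c)$. Since $\operatorname{tr}Z=O(n)$, the vector $w$ correlates with one of the top few eigenvectors of $Z$. The full proof is in Appendix C.

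**Corollary 5.1.** *Averaging a $\rho$-approximation is $(f,\kappa)$-robust averaging with $\kappa=(1+\sqrt\rho)^2\frac f{n-2f}$. In particular, $\kappa=(9+\epsilon)\frac f{n-2f}$ is attained in polynomial time by a plain average of exactly $n-f$ inputs.*

As $f$ approaches $n/2$, this coefficient grows like $n/(n-2f)$. The bounds stated for SMEA and CAF by their authors grow like its square.

**Computational complexity.** The polynomial in Theorem 5.1 has a very large absolute degree, caused by the levels with $R\ge400\lambda$. If $n\ge(2+\eta)f$, one can start instead from the single root $(c,\kappa\lambda)$, where $c$ is the output of CAF and $\kappa$ is its coefficient. The size of the tree then depends only on $\epsilon$ and $\eta$.

**Tightness.** By Theorems 3.1 and 5.1, the infimum of the ratios achievable in polynomial time is $4$ for every fixed fraction of adversarial workers, unless P = NP.

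## 6. Conclusions and Future Work

SMEA's exhaustive search can be replaced by local search at the price of a factor $4+\epsilon$ in its objective, and no factor below $4$ is efficiently achievable unless P = NP. We do not know whether the ratio $4$ itself is achievable. It would also be useful to find the threshold when the server may discard a fixed multiple of $f$ inputs. Finally, our hard instances are worst-case, and the threshold may be lower when the honest inputs are dominated by independent privacy noise.

## Organization of the Appendix

Appendix A proves the hardness results. Appendix B analyzes Admit-Evict. Appendix C analyzes the center search and proves the robustness guarantee.

## A. Lower Bounds

### A.1 Known Results

We use four published facts.

**(F1) Label Cover** (Arora et al., 1998; Raz, 1998; regular form as in Feige, 1998). An instance consists of a biregular bipartite graph on $V\cup W$ and a map $\pi_{vw}:\Gamma\to\Gamma'$ for each edge. A labeling assigns $\sigma_v\in\Gamma$ and $\sigma_w\in\Gamma'$, and it satisfies the edge $vw$ if $\pi_{vw}(\sigma_v)=\sigma_w$. For each $\zeta>0$ there are constant degrees $D_V,D_W$ and constant alphabets, with $|\Gamma|\ge2$, for which the following is NP-hard: distinguish fully satisfiable instances from those where every labeling satisfies at most a $\zeta$ fraction of the edges.

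**(F2) Concentration** (Meckes, 2019, Theorem 5.17). Let $r\ge3$, and let $\Psi:SO(r)^K\to\mathbb R$ be $L_0$-Lipschitz for the $\ell_2$-sum of Frobenius distances. Under the product Haar measure,
$$\mathbb P(|\Psi-\mathbb E\Psi|\ge t)\le2\exp(-c\,rt^2/L_0^2),$$
where $c>0$ is an absolute constant.

**(F3) Gaussian norms** (Davidson and Szarek, 2001). An $r\times m$ matrix $G$ with independent $\mathcal N(0,1/r)$ entries satisfies $\mathbb P(\|G\|>1+\sqrt{m/r}+y)\le e^{-ry^2/2}$ for all $y\ge0$.

**(F4) Marchenko–Pastur moments** (Nica and Speicher, 2006). Let $m_p(\gamma)=\sum_{\mathcal T}\gamma^{j(\mathcal T)}$. The sum is over rooted plane trees with $p$ edges, and $j(\mathcal T)$ counts the vertices at odd depth. This is the $p$-th moment of the free Poisson law of rate $\gamma$, so $m_p(\gamma)^{1/p}\to(1+\sqrt\gamma)^2$.

### A.2 Supporting Lemmas

The first lemma supplies the set system. Families of sets are indexed, so repetitions are allowed.

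**Lemma A.1.** *For every $L\in\mathbb N$ and $\tau>0$ there are constants $s$ and $\Delta\ge C\ge2$ with the following property. Consider families $\mathcal E$ of $s$-element subsets of a set $\Omega$, such that $s|\mathcal E|=C|\Omega|$ and each element lies in at most $\Delta$ members. It is NP-hard to distinguish the following cases.*

- *Yes: a subfamily partitions $\Omega$.*
- *No: every subfamily $\mathcal F$ that covers each element fewer than $L$ times has $s|\mathcal F|\le\tau|\Omega|$.*

*Proof.* Use (F1) with $\zeta=\tau/L^2$, and write $N(\cdot)$ for neighborhoods. Let $\Omega$ consist of the pairs $(w,\phi)$ with $w\in W$ and $\phi:\Gamma'\to N(w)$. For $v\in V$ and $\sigma\in\Gamma$, define
$$E_{v,\sigma}=\{(w,\phi):w\in N(v),\ \phi(\pi_{vw}(\sigma))=v\}.$$
These sets have size $s=D_VD_W^{|\Gamma'|-1}$, and $|\Omega|=s|V|$. We may take $C=|\Gamma|$ and $\Delta=D_W|\Gamma|$.

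Given a satisfying labeling, $(w,\phi)$ lies in $E_{v,\sigma_v}$ exactly when $v=\phi(\sigma_w)$. The sets $E_{v,\sigma_v}$ therefore partition $\Omega$.

Now let $\mathcal F$ cover each element fewer than $L$ times. For $w\in W$, let
$$\Lambda_w=\{\pi_{vw}(\sigma):v\in N(w),\ E_{v,\sigma}\in\mathcal F\}.$$
Choose $\phi$ sending each label of $\Lambda_w$ to a vertex $v$ that witnesses it. Then $(w,\phi)$ is covered at least $|\Lambda_w|$ times, so $|\Lambda_w|<L$.

For fixed $v$ and $w\in N(v)$, all the sets $E_{v,\sigma}$ contain the element $(w,\phi\equiv v)$. Hence at least $|\mathcal F|/L$ vertices $v$ have a set in $\mathcal F$. Give each such vertex the label of one of its sets. Give each $w$ a uniformly random label from $\Lambda_w$, when this set is nonempty. The expected fraction of satisfied edges is at least $|\mathcal F|/(L^2|V|)$. In a negative instance this is at most $\zeta$, so $s|\mathcal F|\le\tau|\Omega|$. ∎

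The second lemma supplies bases whose subsets all look random. Fix integers $s,K,p$, and let $r=sq$. A *word* is a function on $SO(r)^K$ of the form
$$\Psi(U_1,\dots,U_K)=\frac1r\operatorname{tr}\prod_{i=1}^{p'}U_{c_i}D_iU_{c_i}^\top(M_i\otimes I_q).$$
Here $1\le p'\le p$, each $c_i\in[K]$, each $D_i$ is a diagonal $0/1$ matrix, and each $M_i$ is an $s\times s$ partial permutation matrix.

**Lemma A.2.** *For every $t>0$ and all sufficiently large $q$, there are rational $U_1,\dots,U_K\in SO(r)$ at which every word is within $t$ of its Haar expectation.*

*Proof.* All factors of a word have norm at most $1$. Changing one factor by a matrix $H$ therefore changes the word by at most $\|H\|_F/\sqrt r$. So every word is $2p/\sqrt r$-Lipschitz.

By (F2), a given word deviates by $t$ or more with probability at most $2\exp(-c\,r^2t^2/4p^2)$. There are at most $p(K2^{r+s^2})^p$ words. For large $q$, some point of $SO(r)^K$ thus makes all deviations strictly smaller than $t$.

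This is an open condition. Rational matrices are dense in $SO(r)$, because the group is generated by plane rotations and rational points are dense on the circle. ∎

The third lemma says that unequal variances cannot push moments below the Marchenko–Pastur values. Its proof includes the usual argument for the tree case of the inequality of Sidorenko (1993).

**Lemma A.3.** *Let $G$ be a $d\times m$ matrix of independent centered Gaussians, whose variances $s_{hi}$ sum to $1$ in each column $i$. Then $\mathbb E\operatorname{tr}(GG^\top)^p\ge d\,m_p(m/d)$.*

*Proof.* Expand the trace by Wick's formula. Every pairing contributes a nonnegative amount, so we may keep only the noncrossing ones. These correspond to rooted plane trees with $p$ edges. The contribution of a tree is
$$H=\sum_{\text{labelings}}\ \prod_{\text{edges}}s_{hi},$$
where vertices at even depth receive row labels $h$ and vertices at odd depth receive column labels $i$. Let $j$ be the number of vertices at odd depth. It suffices to show that $H\ge d(m/d)^j$.

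Let $\varrho_h=\sum_is_{hi}$, so that $\sum_h\varrho_h=m$. Consider the tree-indexed Markov labeling in which every edge has law $s_{hi}/m$. A labeling in its support has probability
$$\frac1m\prod_{\text{edges}}s_{hi}\prod_{v\text{ even}}\varrho_{h(v)}^{\,1-\deg v}.$$
It follows that $H=m\,\mathbb E\prod_{v\text{ even}}\varrho_{h(v)}^{\deg v-1}$.

By convexity of $x\log x$, each even vertex satisfies
$$\mathbb E\log\varrho_{h(v)}=\sum_h\frac{\varrho_h}m\log\varrho_h\ge\log\frac md.$$
Moreover, $\sum_{v\text{ even}}(\deg v-1)=p-(p+1-j)=j-1$. Jensen's inequality gives $H\ge m(m/d)^{j-1}=d(m/d)^j$. ∎

### A.3 Construction for Proposition 3.1

**Constants.** We choose them in the following order. They depend only on $\gamma$ and $\rho$.

1. Choose $\tau\in(0,\gamma)$ with $1+\sqrt{\gamma-\tau}>(1+\sqrt\tau)\sqrt\rho$.
2. Using (F4), choose $p$ with $m_p(\gamma-\tau)^{1/2p}>(1+\sqrt\tau)(\rho^p+2)^{1/2p}$.
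3. Let $L=\lceil10/\tau\rceil$, and take $s,\Delta,C$ from Lemma A.1.
4. Let $K=(s\Delta)^p$ and $t=\min\{\tau/(2s),1/K\}$.
5. Choose $q\ge\Delta^p$ so large that Lemma A.2 applies and, with $r=sq$,
$$m_p(\gamma-\tau)^{1/2p}-\sqrt{2p\Delta/r}>(1+\sqrt\tau)(\rho^p+2)^{1/2p}.\tag{4}$$

The matrices $U_1,\dots,U_K$ of Lemma A.2 have constant size and are built into the reduction.

**Vectors.** Let $(\Omega,\mathcal E)$ be an instance from Lemma A.1. A *walk* is a sequence of $p$ members of $\mathcal E$ in which consecutive members intersect. Members may repeat. At most $(s\Delta)^{p-1}$ walks start at each member. Greedy coloring therefore gives a map $\chi:\mathcal E\to[K]$ under which distinct members of any walk have distinct colors.

Let $d=q|\Omega|$, and identify $\mathbb R^d$ with $\mathbb R^\Omega\otimes\mathbb R^q$. For $E\in\mathcal E$, let $j_E:\mathbb R^s\to\mathbb R^\Omega$ be a coordinate embedding onto $E$, and put $J_E=j_E\otimes I_q$. The reduction outputs the $r$ columns of $J_EU_{\chi(E)}$ for every $E$. These are $r|\mathcal E|=Cd$ rational unit vectors.

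**Positive instances.** If a subfamily partitions $\Omega$, its vectors form an orthonormal basis of $\mathbb R^d$.

**Negative instances.** Let $T$ be a selection of at least $\gamma d$ vectors. Let $T_E\subseteq[r]$ index those taken from $E$, and let $D_E$ be the diagonal indicator matrix of $T_E$. Then
$$A_T=\sum_EJ_EU_{\chi(E)}D_EU_{\chi(E)}^\top J_E^\top\preceq\sum_EJ_EJ_E^\top\preceq\Delta I.\tag{5}$$
Call $E$ *heavy* if $|T_E|>\tau r$. We show that $\lambda_2(A_T)>\rho$ in each of two cases.

### A.4 Case I: Some Element Lies in $L$ Heavy Sets

Let $\omega$ be such an element, and let $\Pi$ project onto its $q$ coordinates. For $E\ni\omega$, the contribution of $E$ to $\operatorname{tr}(\Pi A_T)$ is $r$ times a word of length one. The Haar expectation of this contribution is $q|T_E|/r$.

By Lemma A.2, each heavy set containing $\omega$ contributes at least $\tau q-tr\ge\tau q/2$. All other contributions are nonnegative. Using (5),
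$$5q\le\operatorname{tr}(\Pi A_T)\le\Delta+q\,\lambda_2(A_T).$$
Since $\Delta\le q$, we obtain $\lambda_2(A_T)\ge4>\rho$.

### A.5 Case II: No Element Lies in $L$ Heavy Sets

By Lemma A.1, the heavy sets contain at most $\tau d$ vectors in total. Removing vectors cannot increase $\lambda_2(A_T)$. We may therefore assume that no set is heavy and that $|T|=m=\lceil(\gamma-\tau)d\rceil\le d$.

**Passing to independent bases.** Let $X$ be the $d\times m$ matrix of selected vectors after each $U_{\chi(E)}$ is replaced by a Haar matrix $\tilde U_E$, drawn independently for each $E$.

Expand $\operatorname{tr}A_T^p$ using (5). We have $J_E^\top J_{E'}=(j_E^\top j_{E'})\otimes I_q$, which vanishes when $E$ and $E'$ are disjoint. So only walks contribute, and each contributes $r$ times a word. Distinct members of a walk have distinct colors. Hence the Haar expectation of this contribution is the corresponding term of $\mathbb E\operatorname{tr}(XX^\top)^p$.

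By Lemma A.2, the total error is at most $tr|\mathcal E|(s\Delta)^{p-1}\le d$. Therefore
$$\operatorname{tr}A_T^p\ge\mathbb E\operatorname{tr}(XX^\top)^p-d.\tag{6}$$

**Passing to Gaussians.** For a random matrix $M$, define the norm
$$N_p(M)=\big(d^{-1}\,\mathbb E\operatorname{tr}(MM^\top)^p\big)^{1/2p}.$$
Let $G_E$ be independent $r\times|T_E|$ matrices with independent $\mathcal N(0,1/r)$ entries. Let $G$ be the $d\times m$ matrix with column blocks $J_EG_E$. By Lemma A.3,
$$N_p(G)\ge m_p(\gamma-\tau)^{1/2p}.\tag{7}$$

Write $G_E=V_ER_E$ with $R_E=(G_E^\top G_E)^{1/2}$. The factor $V_E$ is a uniformly random orthonormal frame. Since $|T_E|<r$, it has the same law as the selected columns of $\tilde U_E$. We may thus couple the two models so that $G=XR$, where $R=\bigoplus_ER_E$.

Split $R=R'+R''$ spectrally, with $R''=(R-(1+\sqrt\tau)I)_+$ and $\|R'\|\le1+\sqrt\tau$. No set is heavy, so (F3) gives
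$$\mathbb E\|R_E''\|^{2p}\le\int_0^\infty2p\,y^{2p-1}e^{-ry^2/2}\,dy=p!\,(2/r)^p\le(2p/r)^p.$$
As $m\le d$, this yields $N_p(R'')\le\sqrt{2p/r}$. Also $\|X\|^2\le\Delta$, as in (5). The triangle inequality now gives
$$N_p(G)\le(1+\sqrt\tau)N_p(X)+\sqrt{2p\Delta/r}.\tag{8}$$

**Conclusion.** Inequalities (4), (7) and (8) imply $N_p(X)^{2p}>\rho^p+2$. By (6), $\operatorname{tr}A_T^p>d(\rho^p+1)$. On the other hand, (5) and $d\ge\Delta^p$ give
$$\operatorname{tr}A_T^p\le\Delta^p+d\,\lambda_2(A_T)^p\le d\big(1+\lambda_2(A_T)^p\big).$$
Hence $\lambda_2(A_T)>\rho$. This proves Proposition 3.1. ∎

### A.6 Final Lower Bounds

**Proof of Theorem 3.1.** We may assume that $\rho>1$ is rational. Take the $Cd$ vectors of Proposition 3.1 with $\gamma=1$. Let $f=(C-1)d$ and $n=\lceil f/\alpha\rceil$. Then $f=\lfloor\alpha n\rfloor$ and $n\ge2f\ge Cd$. Add $n-Cd$ zero vectors.

In a positive instance, the zeros and an orthonormal basis form a set of size $k$. By (1), $\mathrm{OPT}\le1$. In a negative instance, every set of size $k$ contains at least $d$ unit vectors, so (1) gives $\mathrm{OPT}>\rho$. Given a $\rho$-approximation $S$, we distinguish the two cases by testing whether $\Sigma_S\preceq\rho I$. ∎

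**Proof of Theorem 3.2.** Use Proposition 3.1 with $\gamma=3/4$ and $\rho=3$, so that $C$ is an absolute constant. Introduce new coordinate vectors $e'_0,\dots,e'_d$, and choose a rational $h>0$ with $\frac1{4d}\le h^2\le\frac1{2d}$. Add the $d$ *decoys*
$$\tfrac32e'_i+he'_0,\qquad i\in[d].$$
Let $f=Cd$ and $n=\lceil f/\alpha\rceil$, and pad with zeros to reach $n$ vectors.

Every set of size $k$ contains at least $d$ nonzero vectors. Taking the zeros and the decoys shows that $\mathrm{OPT}\le\frac94+dh^2<3$.

In a positive instance, $\mathrm{OPT}\le1$. A set containing a decoy has $\|\Sigma_S\|\ge\frac94(1-\frac1k)>1$. So no minimizer $O$ contains a decoy, and $\langle\bar x_O,e'_0\rangle=0$.

In a negative instance, (1) shows that every minimizer contains fewer than $3d/4$ of the unit vectors. It thus contains more than $d/4$ decoys, and $\langle\bar x_O,e'_0\rangle>\sqrt d/(8k)$.

With $c_0=1/(800C)$, the allowed squared error is at most $3c_0Cd/k^2<d/(16k)^2$. Comparing $\langle\hat x,e'_0\rangle$ with $\sqrt d/(16k)$ distinguishes the two cases. ∎

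## B. Analysis of Admit-Evict

In the first two proofs, we translate the inputs so that $c=0$.

### B.1 Proof of Proposition 4.1

Adding $j$ replaces $B$ by $B-x_jx_j^\top\succeq(1-\ell_j)B\succ0$. It multiplies $\det B$ by $1-\ell_j\ge1-a$. Removing $i$ increases $B$ and multiplies its determinant by $1+\ell_i>1+b$.

After $m$ removals there have been at most $m+n$ additions. Since $B\preceq uI$ at all times,
$$(1-a)^{m+n}(1+b)^m\le1.$$
This bounds $m$, and the number of moves is at most $2m+n$.

Finally, $B\preceq uI$ gives $Z\succeq0$. Also $Z=A_SB^{-1}$, so $\operatorname{tr}Z=\sum_{i\in S}\ell_i\le bn$. ∎

The matrix $B$ depends only on the current set. For rational parameters, each move therefore takes polynomial time in exact arithmetic.

### B.2 Proof of Proposition 4.2

Let $P=O\setminus S$ and $Q=S\setminus O$, and define
$$B_0=uI-A_{S\cap O}=B+A_Q.$$
The hypothesis and $\lambda\le u$ give
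$$A_P\preceq\lambda I-A_{S\cap O}+ww^\top\preceq\frac\lambda uB_0+ww^\top.\tag{9}$$
Write $B^{-1}=B_0^{-1}+Y$. Then $Y\succeq0$, because $B\preceq B_0$. We bound the trace of $A_P$ against each of the two parts.

*First part.* The matrix $B_0^{-1/2}A_PB_0^{-1/2}$ has rank at most $|P|$. Conjugate (9) by $B_0^{-1/2}$, and take the trace against the projection onto the range of this matrix. This gives
$$\operatorname{tr}(A_PB_0^{-1})\le\frac\lambda u|P|+w^\top B_0^{-1}w.$$

*Second part.* No removal is possible at termination, so
$$\operatorname{tr}(B_0Y)=\operatorname{tr}(A_QB^{-1})=\sum_{i\in Q}\ell_i\le b|Q|.$$
Together with (9), this gives
$$\operatorname{tr}(A_PY)\le\frac\lambda u\,b|Q|+w^\top Yw.$$

No addition is possible either. Adding the two bounds,
$$a|P|\le\sum_{j\in P}\ell_j=\operatorname{tr}(A_PB^{-1})\le\frac\lambda u\big(|P|+b|Q|\big)+w^\top B^{-1}w.$$
Multiplying by $u$ proves (3). ∎

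### B.3 Proof of Corollary 4.1

Hardness follows from Proposition 3.1 with $k=d$.

For the algorithm, fix a rational $g>\sqrt\gamma$ with $(1+g)^2<\rho$. Let $\lambda^*$ be the optimal value, attained by $O$. If $\lambda^*=0$, return $k$ zero vectors. Otherwise, $\lambda^*$ lies between the smallest nonzero $\|x_i\|^2$ and $\sum_i\|x_i\|^2$. A geometric grid of polynomial size then contains a value $\lambda$ with $\lambda^*\le\lambda\le\rho\lambda^*/(1+g)^2$.

For each grid value $\lambda$, run Algorithm 1 with
$$c=0,\qquad u=(1+g)^2\lambda,\qquad a=\frac1{1+g},\qquad b=\frac g\gamma.$$
These parameters are admissible, since $(1-a)(1+b)=(g+g^2/\gamma)/(1+g)>1$.

When $\lambda\ge\lambda^*$, inequality (3) with $w=0$ gives $|S\setminus O|\ge\gamma|O\setminus S|$, and hence $|S|\ge\gamma k$. Return the output for the smallest grid value at which $|S|\ge\gamma k$. It satisfies $\|A_S\|<u\le\rho\lambda^*$. ∎

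## C. Upper Bounds

### C.1 Progress of the Center Search

Fix a minimizer $O$, and let $\mu=\bar x_O$. Call a node $(c,R)$ *valid* if $k\|c-\mu\|^2\le R$.

**Lemma C.1.** *Suppose that $\lambda\ge\mathrm{OPT}>0$ and $n\ge10^6/\epsilon^2$. If a valid node does not succeed, then $R>\epsilon\lambda$, and one of its children has a center $c'$ with*
$$k\|c'-\mu\|^2\le(1-1.8\beta)R.$$

*Proof.* Let $w=\sqrt k(\mu-c)$, so that $A_O(c)\preceq\lambda I+ww^\top$ and $\|w\|^2\le R$. Let $P=O\setminus S$ and $Q=S\setminus O$.

Suppose first that $R\le\epsilon\lambda$. Then $A_O(c)\preceq(1+\epsilon)\lambda I$. Applying (3) with this bound and no rank-one term gives
$$(1+3\epsilon)|P|\le(1+\epsilon)^2|Q|.$$
So $|P|\le|Q|$, and the node succeeds. We must therefore have $R>\epsilon\lambda$.

If $\|w\|^2\le R/2$, we take $c'=c$. Assume from now on that $\|w\|^2>R/2$. We show that either $c'=\bar x_S$ works, or
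$$w^\top(I+Z)w\ge8\beta nR.\tag{10}$$

*First case: $R\ge400\lambda$.* Here $u=R/20\ge20\lambda$. Project the identity $\mu-c=(x_i-c)-(x_i-\mu)$ on the direction of $w$, and take Euclidean norms over $i\in S\cap O$. This gives
$$\sqrt{|S\cap O|/k}\;\|w\|\le\sqrt u+\sqrt\lambda\le2\sqrt u.$$
Since $\|w\|^2>10u$, we have $|S\cap O|<k/2$. Hence $|P|>k/2>n/4$ and $|Q|\le f<2|P|$. As $b\le3/2$, inequality (3) yields
$$w^\top(I+Z)w\ge(u/2-4\lambda)|P|\ge\frac u4\cdot\frac n4=\frac{nR}{320}.$$
This is (10).

*Second case: $R<400\lambda$.* The node fails, so $|S|<k$ and $|Q|<|P|$. By (3),
$$w^\top(I+Z)w\ge3\epsilon\lambda|P|.$$
If $|P|\ge\epsilon n/100$, the right side is at least $3\epsilon^2nR/40000$, which implies (10).

Otherwise $|P|<\epsilon k/50$, so $|P|/|S\cap O|\le\epsilon/49$. Apply (2) to $S\cap O$, once as a subset of $O$ and once as a subset of $S$. Using $|S|<k$ and $\|\Sigma_S\|<u\le8\lambda$, we obtain
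$$k\|\bar x_S-\mu\|^2\le\frac{|P|}{|S\cap O|}\big(\sqrt\lambda+\sqrt{8\lambda}\big)^2<\frac{\epsilon\lambda}2<\frac R2.$$
So $c'=\bar x_S$ works.

*Final step.* Assume (10). We allow for inexact eigenvectors. Let $e_1,\dots,e_d$ be any orthonormal basis in which the off-diagonal part of $Z$ has norm at most $1$. Order it so that the diagonal entries satisfy $z_1\ge\dots\ge z_d\ge0$. Since $\beta n\ge1$,
$$\sum_iz_i\langle e_i,w\rangle^2\ge8\beta nR-2R\ge6\beta nR.$$

By Proposition 4.1, $\sum_iz_i\le2n$. The indices $i>\lceil1/\beta\rceil$ thus have $z_i\le2\beta n$, and they contribute at most $2\beta nR$ in total. The remaining indices contribute at least $4\beta nR$, so one of them has $\langle e_i,w\rangle^2\ge2\beta R$. For the appropriate sign, the child $c'=c\pm\sqrt{\beta R/k}\,e_i$ satisfies
$$k\|c'-\mu\|^2\le R-2\sqrt2\,\beta R+\beta R\le(1-1.8\beta)R.\qquad∎$$

### C.2 Proof of Theorem 5.1

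We may take $\epsilon$ rational. We obtain the ratio $4+16\epsilon$, which suffices after rescaling $\epsilon$.

**Guessing the optimum.** We have $\mathrm{OPT}=0$ exactly when $k$ inputs coincide, and we check this directly. Otherwise, OPT lies between half the smallest nonzero squared distance between inputs and $n$ times the largest one. A geometric grid of polynomial size therefore contains some $\lambda\in[\mathrm{OPT},(1+\epsilon)\mathrm{OPT}]$.

If $n<10^6/\epsilon^2$, we test $\Sigma_S\preceq\lambda I$ for all sets of size $k$ and all grid values. Otherwise, we run Algorithm 2 for each grid value. In both cases we return the set found at the smallest value that gives one.

**Correctness.** Let $\lambda\ge\mathrm{OPT}$. Every $i\in O$ has $\|x_i-\mu\|^2\le\lambda$, so some root is valid. By Lemma C.1, every valid node either succeeds or has a valid child. The tree is finite, so some node succeeds.

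By (1), any $k$-subset $T$ of a successful set $S$ satisfies
$$\|\Sigma_T\|\le\|A_S(c)\|<(4+8\epsilon)\lambda.$$
The ratio is therefore at most $(4+8\epsilon)(1+\epsilon)\le4+16\epsilon$.

**Size of the tree.** There are $O(\log n)$ levels with $R\ge400\lambda$, and their branching is bounded by an absolute constant. There are $O(\epsilon^{-2}\log(1/\epsilon))$ further levels, with branching $O(\epsilon^{-2})$. The number of nodes is thus
$$n^{O(1)}\exp\big(O(\epsilon^{-2}\log^2(1/\epsilon))\big).$$

**Precision.** Lemma C.1 needs only an approximate diagonalization of $Z$, which Jacobi's method provides in polynomial time. The lemma also leaves slack between $(1-1.8\beta)R$ and $(1-\beta)R$. Its child remains valid if the center is moved by at most $0.1\beta\sqrt{R/k}$. Since $R>\epsilon\lambda$ at every internal node, all new centers can be rounded to one fixed grid of polynomial bit length. ∎

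### C.3 Proof of Corollary 5.1

Let $T$ be a $\rho$-approximation, and let $S$ be any set of size $k$. Then $\|\Sigma_T\|\le\rho\|\Sigma_S\|$. Since $|S\cap T|\ge n-2f$,
$$\frac1{|S\cap T|}-\frac1k\le\frac f{(n-2f)k}.$$
Apply (2) to $S\cap T$ as a subset of $S$ and as a subset of $T$. The triangle inequality gives
$$\|\bar x_T-\bar x_S\|^2\le(1+\sqrt\rho)^2\,\frac f{n-2f}\cdot\frac{\|\Sigma_S\|}k.$$
The second claim follows from Theorem 5.1 by taking $\rho$ close to $4$. ∎
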